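# Exact Reservoir Sampling with a Rank-Dependent Distribution: Tight Space Bounds for Piecewise Analytic Densities

Claude

*Autonomous unpublished manuscript*

Weighted reservoir sampling draws an item with probability proportional to its weight, in one pass and with a reservoir of fixed size. We determine how far this extends to probabilities that also depend on the rank of the item. The dependence is given by a density φ on [0,1], and φ ≡ 1 is ordinary weighted sampling.

For piecewise analytic φ, exact sampling and worst-case space, we prove a dichotomy. If φ is analytic on [0,1] and positive on (0,1), a constant number of stored items suffices, even if the length N of the stream is unknown. In every other case, an algorithm that does not know N must infinitely often store a constant fraction of the items read. If N is known, the optimal reservoir size in these cases is Θ(N/log N). These results are for algorithms that learn ranks by comparisons. The lower bounds also hold for the number of bits used by an arbitrary algorithm.

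For genetic algorithms, this means that exponential ranking selection needs only a bounded reservoir, while truncation selection needs an almost linear one, even for a single survivor.

## 1. Introduction

Kolonko and Wäsch [KW06] draw an exact weighted sample of size n from a stream of unknown length N while storing only n items. Their main application is a genetic algorithm that selects survivors while the off-spring is still being produced. This covers selection proportional to fitness. In the other standard schemes, namely ranking, tournament and truncation selection (see [GD91], [HH08]), the chance of an item depends on its rank, which is not known before the stream ends.

In this paper we ask which of these distributions still admit a small reservoir. We arrange the items on the roulette wheel in order of quality and let the pointer have a density φ. For piecewise analytic φ we find the optimal size of the reservoir up to a constant factor. A bounded reservoir is possible exactly when φ is analytic and has no interior zero. A single jump, kink or interior zero forces linear space, and knowledge of N then saves precisely a logarithmic factor.

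For weights that depend on the item alone, further reservoir algorithms are given in [Cha82], [ES06], [BOV15] and [MF24]. The closest result on rank-dependent probabilities is due to Hingee and Hutter [HH08], who relate probabilistic tournaments to polynomial ranking schemes. A tournament of fixed size can be drawn in one pass, but it yields only polynomial densities. Analyticity plays a similar role to ours in the work of Nacu and Peres [NP05] on simulating one coin by another. They bound the tail of the number of tosses, whereas we need a space bound that holds on every run.

Finding the median in one pass requires linear space [MP80], while ranks can be estimated within εN, with high probability, from a number of items independent of N [KLL16]. Neither result settles our question. A sampler must be exact, but with equal weights it has to treat any particular item correctly only on an event of probability O(1/N). Indeed, for known N we draw uniformly from the items above the median in sublinear space.

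Our lower bounds use nested intervals, as does the adversary for quantile summaries in [CV20]. Each level of the nesting hides one bit of the final rank, and this constrains the high-order differences of the sampling probabilities. Algorithm RRS (Ranked Reservoir Sampling) corrects a tournament by a bounded unbiased estimate obtained from Cauchy's formula. Algorithm RRS-KN (RRS with Known N) corrects approximate ranks by a few exact ones.

Section 2 gives the definitions and the main theorem, and Section 3 the lower bounds. Section 4 provides two tools that are used for RRS in Section 5 and for RRS-KN in Section 6. Appendix A lists the classical facts we need.

## 2. Sampling with a Rank-Dependent Distribution

### 2.1. The Sampling Distribution

Items $1,\dots,N$ arrive in this order. Item $i$ has a weight $f(i)>0$ and a score $g(i)$. Larger scores are *better*, and ties are broken by the index. Put $F(t):=f(1)+\dots+f(t)$, and let $B(i)$ be the total weight of all items better than $i$. For a probability density $\varphi$ on $[0,1]$ with distribution function $\Phi$, item $i$ is to be selected with probability

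$$p_i:=\Phi\Big(\frac{B(i)+f(i)}{F(N)}\Big)-\Phi\Big(\frac{B(i)}{F(N)}\Big).\tag{1}$$

For $\varphi\equiv1$ this is the distribution $f(i)/F(N)$ of [KW06]. For $f\equiv1$ it is ranking selection. In that case $\varphi(x)=k(1-x)^{k-1}$ gives a tournament of size $k$, $\varphi(x)\propto e^{-\lambda x}$ gives exponential ranking, and $\varphi=\alpha^{-1}1_{[0,\alpha]}$ with $0<\alpha<1$ gives truncation selection.

### 2.2. The Size of an Algorithm

All algorithms read the stream once and must produce (1) exactly on every input.

A *comparison algorithm* has size $m(t)$ if it never retains more than $m(t)$ items after processing item $t$. It accesses scores only by comparisons among the retained items and the current one, and it outputs a retained item. It may remember all weights and all results of past comparisons. As in [KW06], real arithmetic and real random numbers are taken to be exact.

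A *bit algorithm* may compute with the scores in any way and outputs the index of an item. It has size $m(t)$ if its memory has at most $2^{m(t)}$ states after item $t$. The value of $t$ and all its random numbers are available for free.

### 2.3. The Main Theorem

We call $\varphi$ *piecewise analytic* if $[0,1]$ can be cut into finitely many intervals such that, inside each, $\varphi$ agrees with a function analytic in a neighborhood of the closed interval. Values at the cutting points are ignored. We call $\varphi$ *regular* if it is analytic in a neighborhood of $[0,1]$ and positive on $(0,1)$.

**Theorem 2.1.** *Let $\varphi$ be a piecewise analytic density. All constants depend on $\varphi$ only.*

*a) If $\varphi$ is regular, there is a comparison algorithm of constant size that does not need to know $N$.*

*b) If $\varphi$ is not regular, there is $c>0$ such that the following holds for comparison and bit algorithms, even if $f\equiv1$. If $N$ is unknown, then $m(t)\ge ct$ for infinitely many $t$. If $N$ is known and large, then $\max_t m(t)\ge cN/\log N$.*

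*c) If $N$ is known, there is a comparison algorithm of size $O(N/\log N)$.*

Running $n$ copies gives a sample of size $n$ with replacement. Part b) applies to ordered samples of every size, with or without replacement, since their first entry has distribution (1). We give no algorithm for sampling without replacement.

## 3. Lower Bounds on the Size of the Reservoir

In this section $f\equiv1$ and $\varphi$ is any density. The best item has rank 1. For an integer $h\ge1$ let

$$u(r):=\Phi\big((r+h)/N\big)-\Phi(r/N)$$

be the probability of selecting one of the ranks $r+1,\dots,r+h$. Write $\Delta_hu(r):=u(r+h)-u(r)$.

### 3.1. Two Inequalities for the Sampling Probabilities

**Theorem 3.1.** *Let $K\ge0$ and $r,L_1,\dots,L_{K+1}\ge1$ be integers, and put $t_j:=h(L_1+\dots+L_j)$. Assume $t_{K+1}\le\min(r,N-r)$. Suppose some algorithm has $m(t_j)\le\theta L_j$ for $1\le j\le K+1$.*

*a) If it is a comparison algorithm, then*

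$$|\Delta_h^Ku(r)|\le2^K\theta^{K+1}.\tag{2}$$

*b) Let $K=2k\ge2$, $\theta\le2^{-13}$ and $\varepsilon:=(2^{13}\theta)^{K/4}$. For both types of algorithm,*

$$|\Delta_h^Ku(r)|\le\varepsilon,\tag{3}$$

$$u(r+hk)\le4\,u(r+hk+h)+\varepsilon.\tag{4}$$

For the proof we construct a random stream with *levels* $j=1,\dots,K+1$. The data of level $j$ are bits $z_{j,1},\dots,z_{j,L_j}$ and an index $i_j\in\{1,\dots,L_j\}$. All these variables are independent and uniform.

Put $I_1:=(0,1)$. Cut $I_j$ into $L_j$ equal subintervals, numbered from the top. *Group* $(j,l)$ consists of $h$ items with equally spaced scores. These lie inside the upper third of subinterval $l$ if $z_{j,l}=1$, and inside its lower third otherwise. Let $I_{j+1}$ be the middle third of subinterval $i_j$.

The levels arrive one after another, each in decreasing order of scores, so level $j$ ends at time $t_j$. Then follow $r-h\sum_j(i_j-1)$ items with scores $2,3,\dots$. The stream is filled up to length $N$ with scores $-1,-2,\dots$. The assumption on $t_{K+1}$ makes this possible.

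Put $Z_j:=z_{j,i_j}$ and $|Z|:=Z_1+\dots+Z_K$. Exactly $r+h|Z|$ items are better than those of group $(K+1,i_{K+1})$. Let $E$ be the event that the output belongs to this group. Since the algorithm is exact on every stream,

$$\mathbf P(E\mid Z_1,\dots,Z_K)=u(r+h|Z|).\tag{5}$$

The next lemma says that the algorithm knows little about the $Z_j$. Let $R_0$ denote all its random numbers.

**Lemma 3.2.** *There are random variables $R_1,\dots,R_K$ with the following properties, where $R:=(R_0,\dots,R_K)$. Given $R$, the variables $Z_1,\dots,Z_K,1_E$ are independent. The bias $\beta_j:=\mathbf E[(-1)^{Z_j}\mid R]$ depends on $R_0,\dots,R_j$ only, and*

$$\mathbf E[\beta_j^2\mid R_0,\dots,R_{j-1}]\le2\theta.\tag{6}$$

*For a comparison algorithm, moreover, $\mathbf E[\,|\beta_j|\mid R_0,\dots,R_{j-1}]\le\theta$ and $\mathbf P(E\mid R)\le\theta$.*

*Proof.* We choose $R_j$ as a function of $R_0,\dots,R_{j-1}$ and the data of level $j$, in such a way that $1_E$ is a function of $R$ and the data of level $K+1$. Fixing $R$ then restricts the data of each level separately. This gives the conditional independence and shows that $\beta_j$ depends on $R_0,\dots,R_j$ only.

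For a bit algorithm let $R_j:=(i_j,S_j)$, where $S_j$ is the state at time $t_j$. Given $R_0,\dots,R_{j-1}$, the state $S_j$ is a function of $z_{j,1},\dots,z_{j,L_j}$ with at most $2^{\theta L_j}$ values. The index $i_j$ is independent of these bits. Hence (6) follows from Fact A.1.

For a comparison algorithm, call level $j$ *hit* if an item of group $(j,i_j)$ is retained at time $t_j$. Let $R_j:=(i_j,Z_j)$ if the level is hit, and $R_j:=(i_j,*)$ otherwise.

The order of the items in levels $1,\dots,j$ depends only on the pairs $(i_l,Z_l)$ with $l<j$. The bit $Z_l$ matters only for comparisons between group $(l,i_l)$ and later levels, and these are impossible unless level $l$ is hit. By induction, $R_0,\dots,R_{j-1}$ determine the run up to time $t_j$. In the same way, $R$ and $i_{K+1}$ determine the whole run.

At most $\theta L_j$ groups have a retained item at time $t_j$. So level $j$ is hit with conditional probability at most $\theta$, and if it is not hit, then $\beta_j=0$. Finally, $E$ requires that level $K+1$ is hit. □

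*Proof of Theorem 3.1.* By (5) and Lemma 3.2,

$$2^{-K}|\Delta_h^Ku(r)|=\big|\mathbf E[1_E(-1)^{|Z|}]\big|=\big|\mathbf E[\mathbf P(E\mid R)\,\beta_1\cdots\beta_K]\big|.$$

Successive conditioning bounds the right-hand side by $\theta^{K+1}$ for a comparison algorithm, which is (2). For both types, (6) gives the bound $(2\theta)^{K/2}$. This proves (3), because $(8\theta)^{K/2}\le\varepsilon$.

For (4), call a level $j\le K$ *balanced* if $|\beta_j|\le1/3$. By (6), a level is unbalanced with conditional probability at most $18\theta$. Let $G$ be the event that fewer than $k/2$ levels are unbalanced. A union bound over sets of $\lceil k/2\rceil$ levels gives

$$\mathbf P(G^c)\le2^K(18\theta)^{K/4}.$$

Fix a value of $R$ in $G$. Every $z\in\{0,1\}^K$ with $k$ ones has at least $k/2$ zeros at balanced levels. Changing one of them to a one multiplies the conditional probability of $z$ by at least $1/2$. Each vector with $k+1$ ones arises in at most $k+1$ ways. Thus, on $G$,

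$$\frac k4\,\mathbf P(|Z|=k\mid R)\le(k+1)\,\mathbf P(|Z|=k+1\mid R).$$

Multiply by $1_G\mathbf P(E\mid R)$ and take expectations. With $b_l:=2^{-K}\binom Kl$, conditional independence and (5) yield

$$\frac k4\big(b_k\,u(r+hk)-\mathbf P(G^c)\big)\le(k+1)\,b_{k+1}\,u(r+hk+h).$$

Now (4) follows from $(k+1)b_{k+1}=kb_k$ and $\mathbf P(G^c)/b_k\le4^K(18\theta)^{K/4}\le\varepsilon$. □

### 3.2. Densities with a Defect

We say that $\varphi$ has a *defect of order $a$* at $x_0\in(0,1)$ in either of two cases.

1. Near $x_0$, $\varphi$ equals $\varphi_-$ on the left and $\varphi_+$ on the right. Both functions are analytic at $x_0$, and $\varphi_-(x)-\varphi_+(x)\sim\gamma(x-x_0)^a$ with $\gamma\ne0$ and $a\ge0$.
2. $\varphi$ is analytic at $x_0$, and $\varphi(x)\sim\gamma(x-x_0)^a$ with $\gamma>0$ and even $a\ge2$.

A piecewise analytic density that is not regular has a defect. So the following theorem contains Theorem 2.1 b).

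**Theorem 3.3.** *The lower bounds of Theorem 2.1 b) hold for every density with a defect.*

*Proof.* Put $h:=2$, $\theta:=2^{-8a-29}$ and $\sigma:=\min(x_0,1-x_0)/2$. Let $N$ be large, and let $K=2k$ satisfy $\frac12\log_2N\le K\le\log_2N$. We claim that, for any $L_1,\dots,L_{K+1}$,

$$t_{K+1}\le\sigma N\quad\Longrightarrow\quad m(t_j)>\theta L_j\ \text{ for some }j.\tag{7}$$

Otherwise (3) and (4) hold for all $r=x_0N+O(\log N)$, with $\varepsilon=2^{-2(a+2)K}\le N^{-a-2}$.

*Case 1.* Take $r:=\lfloor x_0N\rfloor-1$, so that $r+1\le x_0N<r+2$. Define $u_+$ like $u$, with $\varphi_+$ in place of $\varphi$. Then $u(r+2l)=u_+(r+2l)$ for $1\le l\le K$. Therefore

$$\big|\Delta_2^Ku(r)-\Delta_2^Ku_+(r)\big|=\Big|\int_{r/N}^{x_0}(\varphi_--\varphi_+)\,dx\Big|\ge\frac{|\gamma|-o(1)}{a+1}\,N^{-a-1}.$$

Cauchy's estimates give $|\varphi_+^{(K)}|\le C^{K+1}K!$ near $x_0$. Hence $|\Delta_2^Ku_+(r)|\le(2C/N)^{K+1}K!=o(N^{-a-1})$. This contradicts (3).

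*Case 2.* Choose $r$ such that $y:=x_0N-(r+2k+2)$ lies in $[\frac12,\frac32]$. Put $s:=a+1\ge3$. Up to errors $o(N^{-s})$,

$$u(r+2k)=\frac{\gamma}{sN^s}\big((y+2)^s-y^s\big)\ge\frac{\gamma\,(5^s-1)}{s(2N)^s},$$

$$u(r+2k+2)=\frac{\gamma}{sN^s}\big(y^s+(2-y)^s\big)\le\frac{\gamma\,(3^s+1)}{s(2N)^s}.$$

Since $5^s-1>4(3^s+1)$ for $s\ge3$, this contradicts (4). So (7) holds.

If $N$ is known, take all $L_j$ equal to $\lfloor\sigma N/(2K+2)\rfloor$. Then (7) gives $\max_tm(t)\ge cN/\log N$.

If $N$ is unknown, suppose that $m(t)\le\theta t/4$ for all $t\ge t^*$. Take $K$ as small as allowed and $L_j:=2^jt^*$. Then $t^*\le t_j\le4L_j$, so $m(t_j)\le\theta L_j$ for all $j$. As $t_{K+1}=O(t^*\sqrt N)$, this contradicts (7) for large $N$. □

**Remark.** The proof tolerates an error $N^{-a-3}$ in (5), since $2^K\le N$. So the bounds remain valid for samplers with this total variation error.

For bit algorithms they also remain valid if the items are ranked by their weights. To see this, use $f(i):=C+g(i)$ with $C$ so large that the error in (5) is at most $N^{-a-3}$. Truncation by weight is the nucleus sampling of [HBD+20], apart from the treatment of the item at the boundary.

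### 3.3. Arbitrary Densities

The conditions on the interior of $[0,1]$ are necessary without any assumption on $\varphi$.

**Theorem 3.4.** *Let $\varphi$ be any density. Suppose that comparison algorithms of a fixed size $m$ exist for infinitely many $N$. Then $\Phi$ is analytic on $(0,1)$, and $\Phi'>0$ there.*

*Proof.* Fix $x\in(0,1)$ and $k\ge1$. Put $\delta:=\min(x,1-x)$ and let $0<\eta<\delta/(2k)$. Then $L:=\lceil\delta/(2k\eta)\rceil$ satisfies $k\eta L<\delta$. Apply (2) with $K=k-1$, $r=\lfloor xN\rfloor$, $h=\lfloor\eta N\rfloor$, $L_j=L$ and $\theta=m/L$. Letting $N\to\infty$ gives

$$|\Delta_\eta^k\Phi(x)|\le(4mk\eta/\delta)^k.$$

As $\eta\to0$, the quotient $\eta^{-k}\Delta^k_\eta\Phi$ converges to $\Phi^{(k)}$ in the sense of distributions. So all derivatives of $\Phi$ are locally bounded, and $\Phi$ is smooth with $|\Phi^{(k)}(x)|\le k!\,(4em/\delta)^k$. Hence $\Phi$ is analytic.

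Since $\Phi'$ is nonnegative and not identically zero, any zero would be a defect. This is excluded by (7). □

## 4. Two Tools for Exact Sampling

From now on the weights are arbitrary. A *point* is a number $y\in(0,F(N)]$. It belongs to item $i$ if $F(i-1)<y\le F(i)$, and its *position* is

$$x(y):=\frac{B(i)+y-F(i-1)}{F(N)}.$$

If the position of a random point has density $\varphi$, then its item has distribution (1). Positions are unknown to the algorithm, but two of them can be compared as long as both items are retained.

A uniform point has a uniform position. Algorithm WSS of [KW06] produces such a point with one stored item: item $t$ replaces the stored one with probability $f(t)/F(t)$, and we then choose a uniform point of that item.

### 4.1. Removing an Importance Weight

The following is the two-thinning of [DFGR19, Proposition 3.1], with a random weight in place of a known density.

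**Lemma 4.1.** *Suppose a procedure returns a point $Y$ and a number $T\in[\frac12,\frac32]$ such that*

$$\mathbf E[T\,1_A(x(Y))]=\int_A\varphi\,dx\quad\text{for all Borel sets }A\subset[0,1].\tag{8}$$

*Then two independent copies of the procedure suffice to sample from (1).*

*Proof.* Let the copies return $(Y,T)$ and $(Y',T')$. Output $Y$ with probability $T-\frac12$, and $Y'$ otherwise. Put $P(A):=\mathbf P(x(Y)\in A)$. As $\mathbf ET=1$, the position of the output lies in $A$ with probability $\big(\int_A\varphi\,dx-\frac12P(A)\big)+\frac12P(A)$. □

### 4.2. Algorithm GAP

Suppose that $d$ distinct points, called *pivots*, are presented during the pass, each with a mass. Their positions cut $[0,1]$ into *gaps*. Algorithm GAP in Figure 1 keeps a list of at most $m$ gaps. For each it stores the bounding pivots and a counter, so it retains at most $2m$ items.

```
List := one gap containing all positions, with counter 0;  w := 1
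FOR each pivot v, with mass mu, DO
    IF v lies in a listed gap THEN
        split this gap at v; both parts inherit its counter
    ENDIF
    add mu to the counter of every listed gap behind v
    IF List has m+1 gaps THEN
        delete one of them uniformly at random;  w := w*(1+1/m)
    ENDIF
ENDFOR
```

Figure 1: **Algorithm GAP:** Exact Counts for a Random Set of Gaps

After the pass, put $W(y):=w$ if $x(y)$ lies in a listed gap, and $W(y):=0$ otherwise.

**Lemma 4.2.** *Fix the pivots and a point $y$ that is not a pivot. Then $\mathbf EW(y)=1$ and $W(y)\le(1+1/m)^d$. If $W(y)>0$, the counter of the gap of $y$ is the total mass of the pivots with position less than $x(y)$.*

*Proof.* Splitting does not change $W(y)$. A listed gap survives a deletion with probability $m/(m+1)$, and $w$ is multiplied by the inverse of this number. So $W(y)$ is a martingale starting at 1. There are at most $d$ deletions. The claim about the counters follows by induction on the pivots. □

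## 5. An Algorithm with a Reservoir of Constant Size

We first estimate powers of the position $x(y)$, and then analytic functions of it. In both cases the point $y$ is supplied after the pass, together with its item. Neither $N$ nor $F(N)$ is known in advance.

### 5.1. Estimating a Power

**Lemma 5.1.** *Let $d,m\ge1$, $q:=1+1/m$ and $c\in\mathbb C$. There is a procedure retaining at most $2m$ items that computes, for any point $y$, a random number $H_d$ with*

$$\mathbf EH_d=(x(y)-c)^d,\qquad|H_d|\le4dm\,q^{2d}\max(|c|,|1-c|)^d.$$

*Proof.* We would like to run GAP on $d$ uniform points. As $F:=F(N)$ is unknown, we guess it.

Put $J:=2dm$, so that $q^J\ge2d+1$, and put $A_j:=f(1)q^j$. Draw $j_0$ uniformly from $\{0,\dots,J-1\}$, and call $j_0,j_0+J,j_0+2J,\dots$ the *scales*. For each scale $j$ take $d$ independent uniform numbers in $(0,A_j]$. A number becomes a point when $F(t)$ reaches it, and a scale *begins* with its smallest number. Almost surely, only finitely many scales begin in a bounded interval.

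We run GAP, with unit masses, on the points of the largest scale that has begun. When a larger scale begins, we discard the list and start afresh.

Let $j^*$ be the least $j\ge0$ with $A_j\ge F$. Let $G$ be the event that $j^*$ is a scale, that all its $d$ numbers are at most $F$, and that no larger scale has begun. The procedure can recognize $G$. The probability of $G$ is a known function of $F$ and $f(1)$:

$$\mathbf P(G)=\frac1J\Big(\frac F{A_{j^*}}\Big)^d\prod_{l\ge1}\Big(1-\frac F{A_{j^*+lJ}}\Big)^d\ge\frac{q^{-d}}J\Big(1-\frac d{q^J-1}\Big)\ge\frac{q^{-d}}{2J}.$$

If $G$ occurs and $W(y)>0$, let $k$ be the counter of the gap of $y$ and put

$$H_d:=\frac{W(y)}{\mathbf P(G)}\,(1-c)^k(-c)^{d-k}.$$

Otherwise put $H_d:=0$. Given $G$, the pivots $U_1,\dots,U_d$ are independent uniform points. So Lemma 4.2 gives

$$\mathbf EH_d=\mathbf E\Big[\prod_{l=1}^d\big(1_{\{x(U_l)<x(y)\}}-c\big)\,\Big|\,G\Big]=(x(y)-c)^d.$$

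The bound on $|H_d|$ follows from $W(y)\le q^d$. □

The random numbers need not be stored. The procedure needs only the next point of the present scale and the first point of any larger scale. Their conditional distribution depends on the present scale, its last point and the number of its points so far. Thus $O(m)$ auxiliary values suffice.

### 5.2. Estimating an Analytic Function

Let $S_\delta$ be the set of complex numbers at distance at most $\delta$ from $[0,1]$. We pick a random term of a power series, as is also done in [NP05].

**Lemma 5.2.** *For each $\delta>0$ there are constants $m$ and $C$ with the following property. If $\psi$ is holomorphic near $S_\delta$, a procedure retaining at most $2m$ items computes, for any point $y$, a random number $H$ with*

$$\mathbf EH=\psi(x(y)),\qquad|H|\le C\max_{S_\delta}|\psi|.$$

*Proof.* Let $\Gamma$ be the positively oriented boundary of $S_\delta$, with length $|\Gamma|$ and unit tangent $\tau$. Write $\zeta\in\Gamma$ as $\zeta=x_\zeta+\delta v$, where $x_\zeta$ is the nearest point of $[0,1]$ and $|v|=1$. Put $c=c(\zeta):=x_\zeta-v/\delta$.

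For $x\in[0,1]$ we have $\operatorname{Re}\big((x-x_\zeta)\bar v\big)\le0$, and hence $|x-c|^2\le1+\delta^{-2}$. Since $|\zeta-c|=\delta+\delta^{-1}$, this gives

$$|x-c|\le\rho\,|\zeta-c|\quad\text{with }\rho:=(1+\delta^2)^{-1/2}<1.\tag{9}$$

Cauchy's formula can therefore be expanded as

$$\psi(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\sum_{d\ge0}\frac{(x-c)^d}{(\zeta-c)^{d+1}}\,\psi(\zeta)\,d\zeta.\tag{10}$$

Choose $m$ so large that $q=1+1/m$ satisfies $q^3\rho<1$. Before the pass, draw $\zeta$ uniformly from $\Gamma$, and draw $d\ge0$ with probability $q^{-d}/(m+1)$. Compute $H_d$ by Lemma 5.1, with $H_0:=1$, and return

$$H:=\frac{|\Gamma|\,\tau(\zeta)\,\psi(\zeta)}{2\pi\mathrm i}\cdot\frac{(m+1)\,q^d\,H_d}{(\zeta-c)^{d+1}}.$$

By (9) and Lemma 5.1,

$$|H|\le|\Gamma|\,(m+1)\max(1,4dm)\,(q^3\rho)^d\,|\psi(\zeta)|,$$

and the factor in front of $|\psi(\zeta)|$ is bounded in $d$. By (10), $\mathbf EH=\psi(x(y))$. □

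### 5.3. Algorithm RRS

Figure 2 shows the algorithm. Its parameters $D$, $\alpha_1,\dots,\alpha_D$ and $\psi$ depend on $\varphi$ only and are chosen in the proof below.

```
Run two independent copies of Steps 1 and 2.
(Step 1, during the pass:)
    draw D independent uniform points by algorithm WSS
    independently, run the procedure of Lemma 5.2 for psi
(Step 2, after the pass:)
    with probability alpha[j], let Y be the point with j-th smallest position
    compute H for the point Y and put T := 1 + Re(H)
OUTPUT: the item chosen from the two copies by Lemma 4.1
```

Figure 2: **Algorithm RRS:** Sampling with a Regular Density

*Proof of Theorem 2.1 a).* Write $\varphi(x)=x^a(1-x)^b\chi(x)$, with integers $a,b\ge0$ and with $\chi$ analytic and positive on $[0,1]$. Choose $\delta$ such that $\chi$ is holomorphic and has no zero near $S_\delta$. Take $m$ and $C$ from Lemma 5.2.

By Fact A.2, $\chi$ is a uniform limit of real polynomials on $S_\delta$. After rescaling these by factors tending to 1, we find a polynomial $P$ with the following properties:

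- $P$ is positive on $[0,1]$ and has no zero on $S_\delta$;
- $\varphi_0(x):=x^a(1-x)^bP(x)$ is a density;
- $\psi:=\chi/P-1$ satisfies $|\psi|\le1/(2C)$ on $S_\delta$.

By Fact A.3 there is $D$ such that $\varphi_0$ is a nonnegative combination of the functions $x^{j-1}(1-x)^{D-j}$, $1\le j\le D$. Up to constant factors, these are the densities of the order statistics of $D$ uniform variables. Hence there are probabilities $\alpha_j$ for which $x(Y)$ has density $\varphi_0$.

The point $Y$ is independent of the procedure of Lemma 5.2, and $\psi$ is real on $[0,1]$. So $\mathbf E[T\mid Y]=1+\psi(x(Y))$ and $|T-1|\le\frac12$. As $\varphi_0(1+\psi)=\varphi$, condition (8) holds. The algorithm retains at most $2(D+2m)$ items. □

## 6. Sampling When the Length of the Stream Is Known

A piecewise analytic density has bounded variation, so the next theorem contains Theorem 2.1 c). The first step of algorithm RRS-KN thins out sorted blocks, as in [MP80] and, with a random offset, in [ACH+13].

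**Theorem 6.1.** *Let $\varphi$ be a density of finite total variation $V$. If $N$ is known, there is a comparison algorithm of size $(16+o(1))N/\ln N$.*

*Proof.* We may assume $N\ge\max(2,(14V)^4)$. Put

$$M:=\lceil N^{3/4}\rceil,\qquad Q:=\lceil N^{1/2}\rceil,\qquad m:=\lceil4N/\ln N\rceil.$$

Steps 1 and 2 run independently during the pass.

*Step 1: approximate positions.* Read the stream in blocks of $M$ items; the last block may be shorter. Sort each block and lay out the intervals of its items, best first. If the block has weight $F_b$, keep $Q$ points at distance $F_b/Q$ in this layout, with a uniform offset. Give each of them the mass $F_b/(QF(N))$.

Let $\nu$ be the resulting probability measure on the positions of the kept points. Then $\mathbf E\nu$ is Lebesgue measure. The points of a block with position at most $x$ form an initial segment of its layout. Summing the errors of the blocks, we obtain on every run

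$$|\nu([0,x])-x|\le1/Q\quad\text{for all }x\in[0,1].\tag{11}$$

For a kept point $y$, the number $\hat x(y):=\nu([0,x(y)])$ can be computed by comparisons. Let $\ell(y)$ be the infimum of $\varphi$ over all $x\in[0,1]$ with $|x-\hat x(y)|\le1/Q$. By (11), $0\le\ell(y)\le\varphi(x(y))$.

*Step 2: some exact positions.* Run GAP with the pivots $F(1),\dots,F(N)$ and the masses $f(1),\dots,f(N)$. Almost surely no kept point is a pivot. If $y$ belongs to item $i$ and $W(y)>0$, the counter of its gap is $B(i)$, so $x(y)$ is known. By Lemma 4.2, $W(y)\le e^{N/m}\le N^{1/4}$.

*Step 3: selection.* For each kept point we can therefore compute

$$\xi(y):=\ell(y)+W(y)\big(\varphi(x(y))-\ell(y)\big)\ge0.$$

Put $T:=\sum_y\xi(y)\,\nu(\{x(y)\})$, and choose a kept point $Y$ with probability proportional to its term in this sum. Given Step 1, $\xi(y)$ has expectation $\varphi(x(y))$. Hence

$$\mathbf E[T\,1_A(x(Y))]=\mathbf E\int_A\varphi\,d\nu=\int_A\varphi\,dx,$$

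which is (8).

It remains to bound $T$. Let $v(x)$ be the variation of $\varphi$ on $[0,x]$, extended by constants outside $[0,1]$. Put $\omega(x):=v(x+2/Q)-v(x-2/Q)$. Then $\varphi(x(y))-\ell(y)\le\omega(x(y))$. The function $\omega$ has integral at most $4V/Q$ and variation at most $2V$. By (11) and Fact A.4,

$$\Big|\int\varphi\,d\nu-1\Big|\le\frac VQ,\qquad\int\omega\,d\nu\le\frac{6V}Q.$$

Since $|W(y)-1|\le N^{1/4}$, it follows that

$$|T-1|\le\frac VQ+N^{1/4}\,\frac{6V}Q\le7VN^{-1/4}\le\frac12.$$

So Lemma 4.1 applies. The two copies retain at most $2(2m+M+Q\lceil N/M\rceil)=(16+o(1))N/\ln N$ items. □

## APPENDIX

## A. CLASSICAL FACTS

**Fact A.1.** *Let $z_1,\dots,z_L$ be independent fair bits, and let $S$ be a function of them with at most $2^s$ values. Then $\sum_l\mathbf E\big[\mathbf E[(-1)^{z_l}\mid S]^2\big]\le2s\ln2$.*

This is the usual information bound for the index problem, cf. [Abl96]. By Pinsker's inequality, the $l$-th term is at most $2I(z_l;S)$, where $I$ is the mutual information in natural units. Independence gives $\sum_lI(z_l;S)\le I(z_1,\dots,z_L;S)\le s\ln2$.

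**Fact A.2** (Runge, see [Rud87, Ch. 13]). *A function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set.*

If the set is $S_\delta$ and the function is real on $[0,1]$, we may replace $P(z)$ by $\frac12\big(P(z)+\overline{P(\bar z)}\big)$ to obtain real coefficients.

**Fact A.3** (Bernstein, Pólya, see [HLP52, §2.24]). *A polynomial that is strictly positive on $[0,1]$ is, for some $k$, a nonnegative combination of the polynomials $x^j(1-x)^{k-j}$, $0\le j\le k$.*

**Fact A.4** (Koksma). *Let $\nu$ be a probability measure on $[0,1]$ with $|\nu([0,x])-x|\le\eta$ for all $x$. If $\phi$ has total variation $V$, then $|\int\phi\,d\nu-\int_0^1\phi\,dx|\le V\eta$.*

For monotone $\phi$ this follows by integrating over level sets. The general case follows from the Jordan decomposition.

## References

[Abl96] F. Ablayev. Lower bounds for one-way probabilistic communication complexity and their application to space complexity. *Theoretical Computer Science*, 157(2):139–159, 1996.

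[ACH+13] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

[BOV15] V. Braverman, R. Ostrovsky, and G. Vorsanger. Weighted sampling without replacement from data streams. arXiv:1506.01747, 2015.

[Cha82] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3):653–656, 1982.

[CV20] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *Proc. PODS*, 2020. arXiv:1905.03838.

[DFGR19] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 174, 2019. arXiv:1608.02895.

[ES06] P. S. Efraimidis and P. G. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 97(5):181–185, 2006.

[GD91] D. E. Goldberg and K. Deb. A comparative analysis of selection schemes used in genetic algorithms. In *Foundations of Genetic Algorithms*. Morgan Kaufmann, 1991.

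[HBD+20] A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. The curious case of neural text degeneration. In *Proc. ICLR*, 2020.

[HH08] K. Hingee and M. Hutter. Equivalence of probabilistic tournament and polynomial ranking selection. arXiv:0803.2925, 2008.

[HLP52] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[KLL16] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *Proc. FOCS*, 2016. arXiv:1603.05346.

[KW06] M. Kolonko and D. Wäsch. Sequential reservoir sampling with a nonuniform distribution. *ACM Transactions on Mathematical Software*, 32(2):257–273, 2006.

[MF24] A. Meligrana and A. Fazzone. Weighted reservoir sampling with replacement from data streams. arXiv:2403.20256, 2024.

[MP80] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12(3):315–323, 1980.

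[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

[Rud87] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, 3rd edition, 1987.
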